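# HOW MANY SPARSEST SOURCE–INTERACTION DESCRIPTIONS CAN ONE DENSITY HAVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In fixed coordinates, a positive density has a unique optimal factorization. Lin asked whether an optimum still exists when the sources may be any linear coordinates. We show that it need not, and determine how badly uniqueness can fail for continuous positive densities on $\mathbb R^n$ as $n\to\infty$. One density can have $2^{\binom n2-O(n\log n)}$ non-isomorphic sparsest Markov networks, which matches the number of all graphs up to the constant in the error term. When interactions of all orders are recorded, the largest possible number of non-isomorphic minimal descriptions is $2^{n^3-\Theta(n^2\log n)}$.

## 1. INTRODUCTION

Components extracted by ICA from real data are often still dependent. A natural response is to allow interactions between the sources, and to look for the linear coordinates in which the interactions are fewest. This is done with blocks of sources by Cardoso [2] and with trees by Bach and Jordan [3]. Lin [1] treated general interactions. He showed that in each coordinate frame there is a least antichain of sets of variables over which a density factors, and he left open whether there is an optimal description over all frames.

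For source modeling, the issue is how much a sparsest description says about the density. Does the density determine it? If not, does it at least narrow the choice to a short list?

Uniqueness is known under various restrictions. Minimal decompositions in fixed coordinates were also studied by Kuo et al. [4]. Gutch and Theis [5] proved uniqueness of irreducible independent subspaces, assuming finite covariance and setting aside the Gaussian part. Ba et al. [6] minimize the number of edges of the interaction graph over orthogonal frames, and prove that the block sizes in the finest splitting are unique. Zhang et al. [7] prove that the sparsest Markov network is determined up to isomorphism by $2n+|E|+1$ sufficiently varied distributions, where $E$ is its edge set. We know of no earlier estimate of the number of competing descriptions in the absence of such restrictions.

In this paper we estimate that number for continuous positive densities and large $n$. Logarithms are to base 2 unless written $\ln$.

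- The largest number of non-isomorphic sparsest Markov networks of one density is $2^{\binom n2-\Theta(n\log n)}$. For the density we construct, almost every graph is within $O(n^{3/2}\sqrt{\log n})$ edge changes of a sparsest network (Theorem 5.1 and Corollary 5.3).
- The largest number of non-isomorphic minimal antichains is $2^{n^3-\Theta(n^2\log n)}$. For interactions of order at most $k$, with $k\ge4$ fixed and even, it is $2^{(k-2)n^2\log n+O_k(n^2)}$ (Theorem 6.1).

Removing terms of a form by a linear substitution is a problem going back to Wakeford, and the Jacobian test for it is classical (see Reznick [8]). Fan and Losonczy [9] evaluated such Jacobians through matchings. Those results treat one set of terms at a time over $\mathbb C$. Here we need one real object that passes the test for very many sets at once. Our upper bound for antichains uses the zero-pattern argument of Rónyai, Babai and Ganapathy [10], which Nelson [11] applied in a similar way to representable matroids.

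The paper is arranged as follows. Section two defines the descriptions being counted. Section three reduces their construction to linear algebra, and section four supplies the combinatorial lemmas. The main results are in section five, for Markov networks, and in section six, for higher order interactions.

## 2. DESCRIPTIONS OF INTEREST

Throughout, $p$ is a continuous, strictly positive density on $\mathbb R^n$, and $f=\ln p$. A *frame* is a basis $V=(v_1,\dots,v_n)$. Its *sources* are the coordinates $s$ given by $x=\sum s_iv_i$, and $f_V(s)=f(\sum s_iv_i)$. Translating the sources changes nothing below.

For $w\subseteq[n]$ let $\partial^V_w=\prod_{i\in w}\partial_{v_i}$, acting in the sense of distributions.

**Definition 2.1** *The description of $p$ in the frame $V$ is the order ideal*

$$\Delta(V)=\{w\subseteq[n]:\ \partial_w^Vf\ne0\}.$$

*Its order is the largest size of a member. Its two-element members are the edges of the Markov network of $p$ in the frame $V$.*

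The following standard fact shows that the maximal members of $\Delta(V)$ form the optimal antichain of [1, Corollary 5.6]. It also shows that two sources are non-adjacent exactly when they are conditionally independent given the others.

**Lemma 2.2** *Let $A$ be an antichain of subsets of $[n]$. Then $f_V$ has the form $\sum_{a\in A}\alpha_a(s_a)$ if and only if each member of $\Delta(V)$ lies in a member of $A$.*

Proof. We have $\partial^V_wf=0$ exactly when $f_V$ has alternating sum zero over the corners of every box with sides in the directions $w$. For smooth $f$ this is the fundamental theorem of calculus, and for continuous $f$ it follows by mollifying.

If $f_V$ has the stated form and $w$ lies in no member of $A$, these sums vanish term by term. Conversely, Möbius inversion gives $f_V=\sum_wf_w$, where

$$f_w(s_w)=\sum_{u\subseteq w}(-1)^{|w\setminus u|}f_V(s_u,0).$$

Each $f_w$ is such an alternating sum, so only the sets $w\in\Delta(V)$ contribute. ∎

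**Definition 2.3** *Two descriptions are isomorphic if they differ by a relabeling of the sources. A description of $p$ is* minimal *if it properly contains no description of $p$, and* sparsest *if it has the fewest members. It is* optimal *if every description of $p$ contains an isomorphic copy of it. A Markov network of $p$ is* sparsest *if it has the fewest edges over all frames.*

This notion of optimality is the direct extension of the fixed-frame notion, and it is how we read the question in [1]. Sparsest descriptions are minimal. If an optimal description exists, then all minimal descriptions are isomorphic, and so are all sparsest networks.

## 3. RIGID ZERO PATTERNS

Let $\mathcal T$ be the space of symmetric $k$-linear maps $(\mathbb R^N)^k\to\mathbb R^r$. The *entries* of $T\in\mathcal T$ in a frame of $\mathbb R^N$ are the vectors $T(v_{i_1},\dots,v_{i_k})$, one for each multiset of $k$ indices. We write $T(v_w)$ for the entry indexed by a $k$-set $w$. The standard frame is $e_1,\dots,e_N$, and $\xi(j)$ denotes coordinate $j$ of a vector $\xi$.

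**Lemma 3.1** *For almost every $T$, no frame has more than $N(N-1)/r$ vanishing entries.*

Proof. Fix a family $Z$ of multisets with $r|Z|>N(N-1)$. Suppose the entries of $T$ indexed by $Z$ vanish in some frame. We may take the frame vectors to have unit length. Then $T$ is a smooth function of the frame and the remaining entries, which range over a manifold of dimension

$$N(N-1)+\dim\mathcal T-r|Z|<\dim\mathcal T .$$

Such $T$ therefore form a null set, and there are finitely many $Z$. ∎

**Definition 3.2** *A family $Z$ of $k$-subsets of $[N]$ is* rigid *for $T^*\in\mathcal T$ if $r|Z|=N(N-1)$, if $T^*(e_w)=0$ for all $w\in Z$, and if the equations*

$$\sum_{i\in w}T^*(\xi_i,e_{w\setminus\{i\}})=0\qquad(w\in Z)\tag{1}$$

*have only the zero solution in vectors $\xi_1,\dots,\xi_N\in\mathbb R^N$ with $\xi_i(i)=0$.*

**Lemma 3.3** *For almost every $T$ in some neighborhood of $T^*$, every family that is rigid for $T^*$ indexes exactly the vanishing entries of $T$ in some frame.*

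Proof. Let $Z$ be rigid, and put $v_i=e_i+\xi_i$ with $\xi_i(i)=0$. The system $T(v_w)=0$, $w\in Z$, has $N(N-1)$ scalar equations in as many unknowns. It holds at $(T,\xi)=(T^*,0)$. Its derivative in $\xi$ at that point is the left side of (1), which is invertible.

By the implicit function theorem, each $T$ near $T^*$ has a solution $\xi$ small enough for the $v_i$ to form a frame. Intersect these neighborhoods over the finitely many rigid $Z$. By Lemma 3.1, for almost every $T$ no further entry can vanish. ∎

## 4. BALANCED GRAPHS AND PACKINGS

We now construct the families that will turn out to be rigid. Assume that $n$ is sufficiently large.

Let $D$ be the least integer with $D\ge1000\ln n$ and $D\equiv1\pmod4$. Let $m$ be the largest integer with $mD<n$ and $m\equiv1\pmod4$. Put $N=mD$, so that

$$N\equiv1\pmod 4,\qquad 1\le n-N\le4D .$$

We need an auxiliary graph $\Gamma$. To keep it apart from the Markov networks, we call its vertices *nodes* and its edges *links*. It is a random Cayley graph, as in Alon and Roichman [12].

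**Lemma 4.1** *There is a simple bipartite graph $\Gamma$ on $2m$ nodes, formed by $D$ disjoint perfect matchings, in which at least $D|Y|/4$ links leave every set $Y$ of at most $m$ nodes.*

Proof. Choose $b_1,\dots,b_D$ independently and uniformly in $\mathbb Z_m$. Take two copies of $\mathbb Z_m$, and let matching $c$ join $x$ in the first copy to $x+b_c$ in the second. The $b_c$ are distinct with probability $1-o(1)$.

The adjacency eigenvalues are $\pm|\sum_c\omega^{b_c}|$, where $\omega$ runs over the $m$-th roots of unity. For $\omega\ne1$, apply Hoeffding's inequality to the real and imaginary parts. The modulus exceeds $D/2$ with probability at most $4\exp(-D/32)=o(1/m)$.

Some choice therefore gives a simple graph with second eigenvalue at most $D/2$. The Rayleigh bound for its Laplacian shows that at least $\frac D2|Y|(1-|Y|/2m)$ links leave $Y$. ∎

Fix $\Gamma$, identify its links with $[N]$, and call the $D$ matchings *colors*. Let $E_z$ be the set of links at node $z$. Two distinct links *touch* if they share a node.

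**Definition 4.2** *For a graph $H$ on $[N]$, let $\kappa_i(z)$ be the number of $H$-neighbors of $i$ in $E_z$. We call $H$* balanced *if*

*(i) every vertex of $H$ has degree $(N-1)/2$;*

*(ii) no edge of $H$ joins two links that touch;*

*(iii) $|\kappa_i(z)-D/2|\le D/10$ whenever $z$ is not an end of $i$.*

**Lemma 4.3** *If $H$ is balanced and $i$ is a link, then the links other than $i$ can be oriented so that each node $z$ has in-degree $\kappa_i(z)$.*

Proof. We use Hakimi's theorem [13]. A graph has an orientation with prescribed integer in-degrees if these sum to the number of edges, and their sum over each vertex set is at least the number of edges inside that set.

By (i), $\sum_z\kappa_i(z)=N-1$. By (ii), $\kappa_i$ vanishes at both ends of $i$. Orient the other links at these two nodes away from them, and delete the two nodes to obtain $\Gamma'$.

Since $\Gamma$ is simple and bipartite, each remaining node $z$ has received $\epsilon_z\in\{0,1\}$ links. It has degree $D-\epsilon_z$ in $\Gamma'$ and still needs in-degree $\kappa'(z)=\kappa_i(z)-\epsilon_z$. These demands sum to $N-2D+1$, the number of links of $\Gamma'$. Hence the numbers

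$$\beta(z)=\kappa'(z)-(D-\epsilon_z)/2$$

sum to zero. By (iii), $|\beta(z)|\le D/10+1/2$.

Let $Y$ be a set of nodes of $\Gamma'$. Let $u$ be the smaller of the sizes of $Y$ and its complement in $\Gamma'$. By Lemma 4.1, the number $\mathrm{cut}(Y)$ of links of $\Gamma'$ leaving $Y$ is at least $(D/4-1)u$. The demand of $Y$ minus the number of links inside $Y$ equals

$$\sum_{z\in Y}\beta(z)+\frac{\mathrm{cut}(Y)}2\ \ge\ -\Big(\frac D{10}+\frac12\Big)u+\Big(\frac D8-\frac12\Big)u\ \ge\ 0 .$$

So Hakimi's theorem applies to $\Gamma'$. ∎

**Lemma 4.4** *There are at least $2^{\binom N2-O(N\log N)}$ balanced graphs.*

Proof. Call a pair of links *free* if they have different colors and do not touch. Each link is in $F=N-m-2(D-1)$ free pairs. We choose edges at random among the free pairs, and then correct the degrees using edges inside the colors.

**Step 1.** Let $H_1$ be a uniformly random set of free pairs. Put

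$$d_i=\frac{N-1}2-\deg_{H_1}(i),\qquad \delta_i=d_i-\frac{m-1}2 .$$

Then $\delta_i$ has mean $D-1$ and variance $F/4$. If $z$ is not an end of $i$, then $E_z$ contains one link of the same color as $i$, and at most one link touching $i$. Its other links form free pairs with $i$. Consider three conditions.

(a) For all such $i$ and $z$, the number of $H_1$-neighbors of $i$ in $E_z$ is within $D/20+1$ of $D/2$.

(b) $|\delta_i|\le2\sqrt{N\ln N}$ for all $i$.

(c) $\sum_i\delta_i^2\le N^2$.

By Hoeffding's inequality, each instance of (a) fails with probability at most $2\exp(-D/200)\le2n^{-5}$, and each instance of (b) with probability at most $2N^{-2}$. By Markov's inequality, (c) fails with probability at most $1/3$. So at least $2^{NF/2-1}$ choices of $H_1$ satisfy all three.

**Step 2.** We make the sum of the $d_i$ even in each color. The sum over all colors is $N(N-1)/2-2|H_1|$, which is even. Fix $D-1$ disjoint free pairs, the $c$-th of which joins colors $c$ and $c+1$. Toggling a suitable subset of these pairs corrects all the parities.

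This operation is at most $2^{D-1}$-to-one. It changes each $\delta_i$, and each count in (a), by at most one. We are left with at least $2^{NF/2-D}$ graphs $H_1$.

**Step 3.** Inside each color, add any graph with degrees $d_i$. The result satisfies (i) and (ii). It also satisfies (iii), because $|\kappa_i(z)-D/2|\le D/20+3$.

To count these additions we use the formula of McKay and Wormald [14] (see also [15, (1.1) and Corollary 1.5]). There is an absolute $\epsilon>0$ such that, uniformly over sequences with even sum and $|d_i-(m-1)/2|\le m^{1/2+\epsilon}$, the number of graphs on $m$ vertices with degrees $d_i$ is asymptotic to

$$\sqrt2\,\exp\Big(\frac14-\frac{\gamma^2}{4\mu^2(1-\mu)^2}\Big)\big(\mu^\mu(1-\mu)^{1-\mu}\big)^{\binom m2}\prod_i\binom{m-1}{d_i}.$$

Here $\bar d$ is the mean degree, $\mu=\bar d/(m-1)$, and $\gamma=(m-1)^{-2}\sum(d_i-\bar d)^2$.

In our case $|\delta_i|=O(\sqrt m\log m)$. So the formula applies, with $\mu\to1/2$ and $\gamma=O(\log^2m)$. We have $\mu^\mu(1-\mu)^{1-\mu}\ge1/2$, and the entropy bound for binomial coefficients gives

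$$\log\binom{m-1}{d_i}\ge m-1-\log m-\frac{4\delta_i^2}{m-1}.$$

Multiply over the colors, and use $\sum_i\delta_i^2/(m-1)=O(ND)=O(N\log N)$. Each $H_1$ has at least $2^{D\binom m2-O(N\log N)}$ completions. The lemma follows because

$$\frac{NF}2+D\binom m2=\binom N2-N(D-1).\qquad∎$$

For higher order interactions a simpler family will do.

**Definition 4.5** *A* $k$-packing *assigns to each ordered pair $(i,j)$ of distinct elements of $[n]$ a $k$-set $w_{ij}\subseteq[n]$ containing $i$ and $j$, so that sets assigned to different ordered pairs share at most $k-2$ elements. Its* family *is the collection of these $n(n-1)$ sets.*

**Lemma 4.6** *Let $n$ be large, $4\le k\le n/2+1$, and $B=\binom{n-2}{k-2}$. At least $(B/(2k^2))^{n(n-1)}$ different families arise from $k$-packings.*

Proof. Put $\nu=n(n-1)$, and choose each $w_{ij}$ independently and uniformly among its $B$ possibilities. For each two ordered pairs there is a bad event, that their sets share at least $k-1$ elements.

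At most $kn$ sets meet a given $k$-set in this way, and each is available to fewer than $k^2$ ordered pairs. So the bad events involving one ordered pair have total probability at most $k^3n/B$. This is at most $1/8$ for large $n$, since $B\ge\binom{n-2}2$ always and $B\ge\binom{n-2}5$ when $k\ge7$.

The Lovász local lemma [16] states that all bad events are avoided with probability at least $\prod(1-x_E)$, provided weights $x_E\in[0,1)$ satisfy $\Pr(E)\le x_E\prod_{E'\sim E}(1-x_{E'})$. Here $E'\sim E$ means that the two events involve a common ordered pair. Take $x_E=2\Pr(E)$. The neighbors of any event have total weight at most $1/2$, so the condition holds. The total weight is at most $\nu/8$, so $\prod(1-x_E)\ge4^{-\nu/8}\ge2^{-\nu}$.

There are thus at least $(B/2)^\nu$ packings. A family comes from at most $k^{2\nu}$ of them, since each of its sets must be assigned to an ordered pair that it contains. ∎

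## 5. SPARSEST MARKOV NETWORKS

Let $\mathrm{Net}(n)$ be the largest number of non-isomorphic sparsest Markov networks of a continuous positive density on $\mathbb R^n$.

**Theorem 5.1** *As $n\to\infty$,*

$$\log\mathrm{Net}(n)=\binom n2-\Theta(n\log n).$$

*The lower bound holds for a real-analytic density that is Gaussian given $O(\log n)$ of its coordinates. For this one density, the complement in $[n]$ of every balanced graph is a sparsest network.*

The main step is the following lemma. We regard four symmetric $N\times N$ matrices as an element of $\mathcal T$ with $k=2$ and $r=4$.

**Lemma 5.2** *There are symmetric matrices $Q^*_0,\dots,Q^*_3$, with $Q^*_0$ positive definite, for which the edge set of every balanced graph is rigid.*

Proof. Let $C$ be the Cauchy matrix with entries $C_{jl}=1/(j+l)$. It is positive definite, and all its minors are nonzero rationals. Choose distinct nonzero reals $\theta_z$, one for each node. Choose algebraically independent reals $\lambda_{zl}$, one for each node $z$ and link $l\in E_z$.

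Let $M_z$ have entries $\lambda_{zj}\lambda_{zl}C_{jl}$ for $j,l\in E_z$, and zeros elsewhere. Define

$$Q_a^*=\sum_z\theta_z^{\,a}M_z\qquad(a=0,1,2,3).$$

Each $M_z$ is positive definite on its block, and the blocks cover $[N]$. So $Q_0^*$ is positive definite.

Let $H$ be balanced. It has $N(N-1)/4$ edges by (i), and the corresponding entries of all four matrices vanish by (ii). For an edge $ij$ of $H$, equation (1) reads

$$\sum_{z\text{ an end of }j}\theta_z^{\,a}\,(M_z\xi_i)(j)\ +\sum_{z\text{ an end of }i}\theta_z^{\,a}\,(M_z\xi_j)(i)=0\qquad(a=0,1,2,3).$$

The four nodes here are distinct. This is therefore a $4\times4$ Vandermonde system, and all four terms vanish separately.

The equations now involve one vector $\xi_i$ at a time. Fix $i$, and let $R_z$ be the set of $H$-neighbors of $i$ in $E_z$. After dividing by $\lambda_{zj}$ we have

$$\sum_{l\in E_z\setminus\{i\}}C_{jl}\,\lambda_{zl}\,\xi_i(l)=0\qquad(z\text{ a node},\ j\in R_z).\tag{2}$$

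These are $\sum_z\kappa_i(z)=N-1$ equations in $N-1$ unknowns.

Expand the determinant of (2) by Laplace's rule, grouping the rows by $z$. A nonzero term partitions the links other than $i$ into sets $S_z\subseteq E_z$ with $|S_z|=\kappa_i(z)$. Such a partition is the same as an orientation with in-degrees $\kappa_i$. Its term is

$$\pm\prod_z\Big(\det C[R_z,S_z]\prod_{l\in S_z}\lambda_{zl}\Big).$$

Different orientations give different monomials in the $\lambda_{zl}$, each with a nonzero rational coefficient. By Lemma 4.3 there is at least one orientation. So the determinant is nonzero, and $\xi_i=0$. ∎

Proof of Theorem 5.1. The number of isomorphism classes of graphs on $n$ vertices is $(1+o(1))2^{\binom n2}/n!$ (see [17]). This gives the upper bound.

For the lower bound, choose $(Q_0,\dots,Q_3)$ near the matrices of Lemma 5.2 so that the conclusions of Lemmas 3.1 and 3.3 hold, $Q_0$ is positive definite, and $Q_1$ is invertible. Almost every nearby choice will do.

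Write points of $\mathbb R^n$ as $(y,t)\in\mathbb R^N\times\mathbb R^{n-N}$. Put $g(t)=\exp(-|t|^2)$ and

$$K(t)=Q_0+\varepsilon\sum_{a=1}^3g(t)^aQ_a,\qquad p(y,t)\propto\exp\Big(-\tfrac12y^{\mathsf T}K(t)y-\tfrac12|t|^2\Big).\tag{3}$$

Fix $\varepsilon>0$ so small that $K(t)\succeq Q_0/2$ for all $t$. Then $p$ is a real-analytic density, and it is Gaussian given $t$.

Let $v=(\eta,\tau)$ and $v'=(\eta',\tau')$ be nonzero vectors. We claim that

$$\partial_v\partial_{v'}f=0\iff\tau=\tau'=0\ \text{ and }\ \eta^{\mathsf T}Q_a\eta'=0\ \text{ for }a=0,\dots,3.\tag{4}$$

Direct differentiation gives

$$-\partial_v\partial_{v'}f=\eta^{\mathsf T}K\eta'+\langle\tau,\tau'\rangle+y^{\mathsf T}\big((\partial_\tau K)\eta'+(\partial_{\tau'}K)\eta\big)+\tfrac12y^{\mathsf T}(\partial_\tau\partial_{\tau'}K)y .$$

So the right side of (4) implies the left.

Conversely, suppose this expression vanishes. Then its parts of degree 0, 1 and 2 in $y$ vanish separately. The functions $1,g,g^2,g^3$ are linearly independent over the polynomials in $t$, as their rates of decay along rays show. The coefficient of $g$ in $\partial_\tau\partial_{\tau'}K$ is

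$$\varepsilon\big(4\langle t,\tau\rangle\langle t,\tau'\rangle-2\langle\tau,\tau'\rangle\big)Q_1 .$$

Hence one of $\tau,\tau'$ is zero. Say $\tau'=0$, so that $\eta'\ne0$. The coefficient of $g$ in $(\partial_\tau K)\eta'$ is $-2\varepsilon\langle t,\tau\rangle Q_1\eta'$, which forces $\tau=0$. What remains is $\eta^{\mathsf T}K(t)\eta'=0$ for all $t$, and this gives the four equations in (4).

Now take any frame of $\mathbb R^n$. By (4), its non-adjacent pairs involve only frame vectors in $\mathbb R^N\times\{0\}$. These vectors extend to a frame of $\mathbb R^N$. By Lemma 3.1, every network of $p$ therefore has at most $N(N-1)/4$ non-adjacent pairs.

For a balanced graph $H$, take the frame of $\mathbb R^N$ given by Lemma 3.3 and append a basis of $\mathbb R^{n-N}$. By (4), the non-adjacent pairs are exactly the $N(N-1)/4$ edges of $H$. This network is thus sparsest.

Finally, $\binom N2=\binom n2-O(n\log n)$, and an isomorphism class contains at most $n!$ labeled graphs. Lemma 4.4 now gives the lower bound. ∎

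**Corollary 5.3** *For the density (3), a fraction $1-o(1)$ of all graphs on $[n]$ can be turned into a sparsest Markov network by adding or deleting $O(n^{3/2}\sqrt{\log n})$ edges.*

Proof. Let $\rho$ be the number of changes needed for a uniformly random graph. Toggling one edge changes $\rho$ by at most one. The bounded differences inequality [18] therefore gives

$$\Pr(|\rho-\mathbb E\rho|\ge u)\le2\exp\Big(-2u^2\Big/\binom n2\Big).$$

We have shown that $\Pr(\rho=0)\ge2^{-O(n\log n)}$. Taking $u=\mathbb E\rho$ yields $\mathbb E\rho=O(n^{3/2}\sqrt{\log n})$. Taking $u=n^{3/2}$ completes the proof. ∎

## 6. HIGHER ORDER INTERACTIONS

The number of antichains in the subsets of $[n]$ is doubly exponential in $n$. In contrast with the situation for graphs, one density can display only singly exponentially many of them.

Let $\mathrm{Des}_k(n)$ be the largest number of non-isomorphic minimal descriptions of order at most $k$ of a continuous positive density on $\mathbb R^n$. Put $\mathrm{Des}(n)=\mathrm{Des}_n(n)$.

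**Theorem 6.1** *As $n\to\infty$,*

$$n^3-\tfrac52n^2\log n-O(n^2)\ \le\ \log\mathrm{Des}(n)\ \le\ n^3-n^2\log n+O(n^2).$$

*For each fixed even $k\ge4$,*

$$\log\mathrm{Des}_k(n)=(k-2)n^2\log n+O_k(n^2).$$

*The upper bounds hold for the number of all descriptions of the given order, minimal or not. The lower bounds hold for the sparsest descriptions of strongly log-concave densities with polynomial $f$.*

We need one lemma for each direction.

**Lemma 6.2** *Let $L=\sum_{j\le k}j\binom nj$. A continuous positive density has at most $\binom{L+n^2}{n^2}$ descriptions of order at most $k$.*

Proof. Let the frames $V_1,\dots,V_q$ give distinct descriptions of order at most $k$. For a smooth, compactly supported function $\varphi$, put

$$P_w(V)=\int f\;\partial^V_w\varphi\,dx .$$

This is a polynomial of degree at most $|w|$ in the $n^2$ entries of $V$. It vanishes at every frame with $w\notin\Delta(V)$.

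If $w\in\Delta(V_a)$, the functions $\varphi$ with $P_w(V_a)=0$ form a proper subspace. A real vector space is not a finite union of proper subspaces, so we can fix one $\varphi$ that avoids all of these.

Following [10], let $\Pi_a=\prod_{w\in\Delta(V_a)}P_w$. Then $\Pi_a(V_b)\ne0$ exactly when $\Delta(V_a)\subseteq\Delta(V_b)$. If the descriptions are listed by size, the matrix $(\Pi_a(V_b))$ is triangular with nonzero diagonal. So the $\Pi_a$ are linearly independent polynomials of degree at most $L$ in $n^2$ variables, and the bound follows. ∎

**Lemma 6.3** *For even $k$ with $4\le k\le n$, there is a symmetric $k$-linear form $T^*$ on $\mathbb R^n$ for which the family of every $k$-packing is rigid, and such that*

$$T^*(x,\dots,x,u,u)>0\quad\text{for all nonzero }x,u.\tag{5}$$

Proof. Start with the symmetric form of the polynomial $|x|^k$. Its Hessian is at least $k|x|^{k-2}I$, so (5) holds. By compactness of the unit sphere, (5) survives small perturbations. Since $|x|^k$ contains only even powers of the variables, all entries indexed by $k$-sets vanish.

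Now perturb only the entries

$$c(j,U)=T^*(e_j,e_U),\qquad |U|=k-1,\quad j\in U,$$

so that they become algebraically independent. Let $Z$ be the family of a packing. Since the entries indexed by $k$-sets still vanish, (1) becomes the square system

$$\sum_{i\in w}\ \sum_{j\in w\setminus\{i\}}c(j,w\setminus\{i\})\,\xi_i(j)=0\qquad(w\in Z).$$

A set $U$ of size $k-1$ lies in at most one member $w$ of $Z$, and then $w\setminus U$ determines $i$. So each $c(j,U)$ occurs at most once in the matrix, and no terms of the determinant can cancel. Matching the unknown $\xi_i(j)$ with the equation of $w_{ij}$ gives a nonzero term. ∎

Proof of Theorem 6.1. For the upper bounds, use Lemma 6.2 and

$$\log\binom{L+n^2}{n^2}\le n^2\log(1+L/n^2)+O(n^2).$$

Here $L=n2^{n-1}$ when $k=n$, and $L=O_k(n^k)$ when $k$ is fixed.

For the lower bounds, let $k$ be even with $4\le k\le n/2+1$. Apply section three with $N=n$ and $r=1$. Choose $T$ near the form of Lemma 6.3 so that (5) and the conclusions of Lemmas 3.1 and 3.3 hold for $T$. Then

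$$p(x)\propto\exp\big(-|x|^2-T(x,\dots,x)\big)$$

is a strongly log-concave density.

In any frame $V$, a set belongs to $\Delta(V)$ exactly when it lies in the support of a monomial of $f_V$. So no set of size greater than $k$ occurs. Each nonempty set $w$ of size at most $k$ is the support of some monomial of degree $k$. If $w\notin\Delta(V)$, the corresponding entry of $T$ vanishes, and different sets give different entries. By Lemma 3.1, $\Delta(V)$ omits at most $n(n-1)$ sets of size at most $k$.

Let $Z$ be the family of a packing. In the frame given by Lemma 3.3, the description omits all $n(n-1)$ members of $Z$. The term $|x|^2$ does not affect them, because $k>2$. This description therefore omits no other set of size at most $k$, and it is sparsest.

By Lemma 4.6, the number of non-isomorphic sparsest descriptions is at least

$$\frac1{n!}\left(\frac{1}{2k^2}\binom{n-2}{k-2}\right)^{n(n-1)}.$$

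For fixed $k$, its logarithm is $(k-2)n^2\log n-O_k(n^2)$. For the unrestricted bound, take $k$ even with $|k-n/2|\le1$. Then $\binom{n-2}{k-2}=\Theta(2^n/\sqrt n)$, and the logarithm is $n^3-\frac52n^2\log n-O(n^2)$. ∎

## 7. DISCUSSION

The fixed-frame optimum of [1] does not extend to linear frames, and for general continuous positive densities it cannot be replaced by a short list of candidates. For Markov networks, the number of tied candidates can equal the number of all graphs, to leading order in the exponent. For antichains, the exponent can reach $(1-o(1))n^3$, which is all that the $n^2$ parameters of a frame allow.

The ties in our examples do not depend on exact tuning of the coefficients. They persist for almost every sufficiently small perturbation of the four matrices in section five, or of the form in section six. The construction also bears on source separation from several regimes. Any two Gaussian distributions have a common frame of independent sources. The four Gaussians on $\mathbb R^N$ with precision matrices $Q_0$ and $Q_0+\varepsilon Q_a$, for $a=1,2,3$ and small $\varepsilon$, have $2^{\binom N2-O(N\log N)}$ sparsest common networks. Sparsity alone therefore cannot replace a variability assumption such as the one in [7].

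Several questions remain. Our constructions are perturbative, and they give no lower bound on the strength of the interactions that distinguish one description from another. The constants in the second-order terms of $\log\mathrm{Net}(n)$ and $\log\mathrm{Des}(n)$ are not determined, and we have not found the leading constant for fixed odd orders. It would also be interesting to know how far the number of edge changes in Corollary 5.3 can be reduced.
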